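# Beyond Repelling Random Walks: Euler Tours from Three Walkers

Claude

*Autonomous unpublished manuscript*

## Abstract

Repelling random walks correlate an ensemble of walkers on a graph while preserving the law of each one. We ask how accurately any such ensemble can estimate averages over directed edges. Consider $m$ stationary walks of length $T$ on a connected non-bipartite graph with $M$ directed edges. As $T\to\infty$, repulsion multiplies the asymptotic variance by exactly $r(M-r)/(m(M-1))$, where $r=m\bmod M$. No *causal* (co-adapted) coupling has a better worst-case factor, so a causal scheme needs at least $M$ walkers to beat the Monte Carlo rate for all functions. Our main result is that, without causality, three suffice. If $M$ divides $3T$, three exact simple random walks can be coupled to form one closed walk that crosses all directed edges equally often, except with probability $3\exp(-T/M^{O(1)})$. On this event every average is estimated with zero error. With two walkers the worst-case variance is $\Omega(T^{-2})$. Our coupling uses the whole graph, so it shows what is possible rather than providing a practical sampler.

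## 1 Introduction and related work

Quasi-Monte Carlo methods reduce integration error by making samples dependent. When each sample keeps its original distribution, unbiased estimators stay unbiased. The question is then how much accuracy the choice of coupling can buy.

Reid et al. (2024) brought this idea to the directions of walkers on a graph. In their *repelling random walks*, walkers that share a node choose neighbours without replacement. They prove variance inequalities for a transient variant, which repels only at the first step. For the full scheme, including its use in time averages such as graphlet concentrations, their evidence is empirical. This leaves open how much repulsion gains along a long walk, and how much more another coupling could gain.

We address both questions for stationary walks on connected non-bipartite graphs. Among couplings generated one step at a time, repulsion is exactly minimax optimal for long-run averages of functions of directed edges. General couplings can do far better. On a fixed graph, and for walk lengths satisfying a necessary divisibility condition, three walkers can make the variance exponentially small in the length, for all these functions at once. Two walkers cannot.

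**Related work:** Couplings of walk lengths were studied by Reid et al. (2023, 2025). A lazy version of the repelling rule appeared earlier in load balancing (Berenbrink et al., 2011). Step-by-step couplings of Markov chains include antithetic MCMC (Frigessi et al., 2000; Craiu and Meng, 2005; Nüsken and Pavliotis, 2018) and array-RQMC (L'Ecuyer et al., 2008). Farell (2026) obtains exact cancellation in this way for linear observables of Langevin chains with Gaussian targets. Our cancellation requires no Gaussian structure or symmetry of the chain.

Other schemes alter the law of the walk. Self-repellent walks reduce the asymptotic variance (Doshi et al., 2023), and true self-avoiding walks have error $O(\sqrt{\log T}/T)$ (Ding and Anantharam, 2026). Deterministic rotor walks have error $O(1/T)$ and settle into Euler tours (Priezzhev et al., 1996; Holroyd and Propp, 2010). We obtain the exactness of an Euler tour from walks whose laws are unchanged.

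Coupling given distributions to have a constant sum is called *joint mixability* (Gaffke and Rüschendorf, 1981; Wang and Wang, 2016; see Keevash and Lim, 2026, for recent lattice examples). The results we know concern special families, such as uniform, monotone or elliptical laws. We know of none for the transition counts of a Markov chain.

**Sec. 2** fixes notation and **Sec. 3** treats causal ensembles. **Sec. 4** presents the main construction and its limits, and **Sec. 5** applies it to graphlets. Full proofs are in the appendices.

## 2 Coupled random walks

Let $\mathcal G$ be a finite, simple, connected, non-bipartite graph with $N$ nodes and degrees $d_x$. Each edge gives two *arcs* $e=(e^-,e^+)$. Let $\mathcal A$ be the set of arcs and $M=|\mathcal A|$. The simple random walk has transition matrix $P$ and stationary law $\pi_x=d_x/M$.

**Definition 2.1 (Ensembles and causal ensembles).** An *ensemble* is any coupling of $m$ stationary simple random walks $(X^a_t)_{t=0}^T$, $a=1,\dots,m$. It is *causal* if, given the positions of all walkers up to any time $t$, each $X^a_{t+1}$ is uniform among the neighbours of $X^a_t$.

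A causal ensemble may use memory, knowledge of $\mathcal G$ and $T$, and interactions between distant walkers.

**Definition 2.2 (Repelling walks; Reid et al., 2024).** At each step, and independently at each node $x$, split the walkers present at random into groups of size $d_x$ and one smaller group. Each group independently draws its destinations from the neighbours of $x$, uniformly without replacement.

Repelling walks are causal.

**Estimators:** Write $e^a_t=(X^a_{t-1},X^a_t)$. For $f:\mathcal A\to\mathbb R$ put
$$n_t(f)=\sum_{a=1}^m f(e_t^a),\qquad S_T(f)=\sum_{t=1}^Tn_t(f),\qquad \hat f=\frac{S_T(f)}{mT}.$$
In any ensemble, $\hat f$ is unbiased for $\bar f=M^{-1}\sum_e f(e)$. A *node function* is an $f$ that depends only on $e^+$.

**Measuring the gain:** Let $\mathcal H$ be the space of functions that sum to zero over the arcs leaving each node. Let $\tilde f(x)$ be the mean of $f$ over the arcs leaving $x$, and solve the Poisson equation $h-Ph=\tilde f-\bar f$. Then
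$$f(e)-\bar f=f^\circ(e)+h(e^-)-h(e^+),\qquad f^\circ\in\mathcal H. \tag{1}$$
The terms in $h$ telescope along a walk. In a causal ensemble the $n_t(\xi)$ are martingale differences for $\xi\in\mathcal H$, so
$$\mathbb E\,S_T(\xi)^2=\sum_{t=1}^T\mathbb E\,n_t(\xi)^2. \tag{2}$$
The asymptotic variance of one walker is therefore $\sigma^2(f)=M^{-1}\sum_e f^\circ(e)^2$. When it is positive, define
$$\rho_T(f)=mT\,\mathbb E(\hat f-\bar f)^2/\sigma^2(f).$$
Independent walkers have $\rho_T(f)\to1$.

## 3 Repulsion is optimal among causal ensembles

Throughout this section, $r=m\bmod M$.

**Theorem 3.1 (Long-run variance of repelling walks).** For repelling walks with any initial positions, and every $f$ with $\sigma^2(f)>0$,
$$\lim_{T\to\infty}\rho_T(f)=\frac{r(M-r)}{m(M-1)}.$$

For $m\le M$ this equals $1-\frac{m-1}{M-1}$, the correction for sampling $m$ of $M$ objects without replacement. The proof, in App. A.1, shows that the walkers eventually spread over the arcs as evenly as possible. The gain is small unless $m$ is comparable to $M$, but no causal rule improves on it in the worst case.

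**Theorem 3.2 (Lower bound for causal ensembles).** There is a constant $C_{\mathcal G}$, depending only on $\mathcal G$, such that every causal ensemble satisfies
$$\max_{0\ne f\in\mathcal H}\rho_T(f)\ \ge\ \frac{r(M-r)}{m(M-1)}-\frac{C_{\mathcal G}\,m}{T}.$$
If $m\le N$, the supremum of $\rho_T$ over nonconstant node functions is at least $\frac{N-m}{N-1}-C_{\mathcal G}T^{-1/2}$.

**Proof sketch:** The number of walkers on an arc is an integer with mean $m/M$, so it must fluctuate when $r\neq0$. Causality expresses this fluctuation as a sum of orthogonal martingale increments. By Eq. 2, later steps cannot cancel them. See App. A.2.

Thus a causal scheme can have variance $o(1/T)$ for every $f$ if and only if $M$ divides $m$.

## 4 Euler tours from three walkers

We now drop causality.

**Definition 4.1 (Balanced walks and Euler tours).** The walks are *balanced* if together they cross every arc exactly $mT/M$ times. They *form an Euler tour* if, in addition, $X^a_T=X^{a+1}_0$ for all $a$, with indices taken modulo $m$.

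In the latter case their concatenation is an Euler tour of the multigraph with $mT/M$ copies of each arc. Balanced walks give $\hat f=\bar f$ for every $f$. Balance requires that $M$ divide $mT$.

**Theorem 4.2 (Euler tours from exact random walks).** There is an absolute constant $C$ with the following property. If $m\ge3$ and $M$ divides $mT$, some ensemble of $m$ walks of length $T$ on $\mathcal G$ forms an Euler tour with probability at least $1-3\exp(-T/(mM)^C)$. For this ensemble and every $f:\mathcal A\to[0,1]$,
$$\operatorname{Var}(\hat f)\le3\exp\big(-T/(mM)^C\big).$$

This is a case of a result on Markov chains. For a finite irreducible chain $P$ with stationary law $\pi$, let $\mathcal A$ be its set of possible transitions and put $q_e=\pi_{e^-}P_e$. The *count* of a path is the vector in $\mathbb Z^{\mathcal A}$ recording how often it uses each transition.

**Theorem 4.3 (Exact pooled counts).** Suppose $B\ge2$ and
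$$q_e\ge 1/B,\qquad |P^t(x,y)/\pi_y-1|\le Be^{-t/B}\qquad\text{for all }e\in\mathcal A,\ x,\ y,\ t\ge0. \tag{3}$$
Let $m\ge3$ and suppose $mTq$ is an integer vector. Then $m$ stationary copies of the chain, each of length $T$, can be coupled so that the following holds with probability at least $1-3\exp(-T/(mB)^C)$: their counts sum to $mTq$, and $X^a_T=X^{a+1}_0$ for all $a$ modulo $m$. The constant $C$ is absolute.

On $\mathcal G$, every eigenvalue of $P$ other than $1$ has modulus at most $1-M^{-O(1)}$ (Diaconis and Stroock, 1991). Hence Eq. 3 holds with $B=M^{O(1)}$, and Theorem 4.2 follows. Theorem 4.3 is proved in App. A.3.

**Proof sketch:** Cut the walks into blocks. The count of a block has an almost symmetric law, from which we extract many independent fair coins. Pair blocks of different walkers by reflection, leaving the coins unrevealed. The residual error is a martingale whose variance is small compared with the number of coins.

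Each increment of this martingale involves at most two walkers. A third walker can therefore cancel it by revealing information about its own coins, without disturbing its own law. At the end most coins are still fair. With at least three walkers, nobody owns more than half of these, so they can all be cancelled in pairs.

Two features of Theorem 4.2 cannot be improved, as we prove in App. A.4.

**Theorem 4.4 (Limits of general ensembles).**

(i) There are $f$ and $c>0$, depending only on $\mathcal G$, such that for all large $T$ every ensemble of two walkers has $\operatorname{Var}(\hat f)\ge c/T^2$, and is unbalanced with probability at least $c/T$.

(ii) If $m<M/2$, every ensemble is unbalanced with probability at least $M^{-1}d_{\max}^{-2mT/M}$.

**Table 1:** Best worst-case variance over $f:\mathcal A\to[0,1]$, on a fixed graph as $T\to\infty$.

| Ensemble | Variance |
|---|---|
| Causal, fixed $m<M$ | $\Theta(1/T)$ |
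| Arbitrary, $m=2$ | $\Omega(1/T^2)$ |
| Arbitrary, fixed $3\le m<M/2$, with $M$ dividing $mT$ | $e^{-\Theta(T)}$ |

## 5 Application: graphlet concentrations

Reid et al. (2024) test repulsion on the triangle concentration estimator of Chen et al. (2016). Each triple $(x,y,z)$ of consecutive nodes with $x\ne z$ adds $d_y/6$ to a total $C_{\rm tri}$ if it spans a triangle, and $d_y/2$ to $C_{\rm wed}$ otherwise. We pool these totals over the walkers. The estimate is $C_{\rm tri}/(C_{\rm tri}+C_{\rm wed})$.

**Corollary 5.1 (Exact triangle concentration).** Suppose $Md_y$ divides $3T$ for every node $y$. For some ensemble of three walks of length $T+1$ on $\mathcal G$, the estimate equals the true triangle concentration with probability at least $1-3\exp(-T/M^C)$, where $C$ is absolute.

*Proof.* Apply Theorem 4.3 to the chain of arcs $(e_t)$. Its transitions are the triples $(x,y,z)$, with $q=1/(Md_y)$. It mixes one step later than $P$, so Eq. 3 holds with $B=M^{O(1)}$. On the good event each triple occurs $3T/(Md_y)$ times. A triangle corresponds to six triples and an induced wedge to two. Hence $C_{\rm tri}$ and $C_{\rm wed}$ are $3T/M$ times the respective true counts. ∎

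## 6 Conclusion

For long-run averages over arcs of a connected non-bipartite graph, repelling walks attain the best worst-case variance that causality allows. Preserving the law of each walk is a much weaker constraint: at suitable lengths it permits exponentially small variance with three walkers.

We have not determined how the exponent depends on the graph. For $m=3$ and $M>6$, our bounds place it between $M^{-C}$ and $6(\log d_{\max})/M$. We also do not treat the randomly terminated walks used for graph kernels and PageRank. It would be interesting to know whether a simple local procedure can achieve exponential accuracy.

## 7 Reproducibility and attribution

**Reproducibility:** The results are theoretical and use no experiments.

**Attribution:** App. A.3 combines several classical tools: the formula of Whittle (1955), extraction of a Bernoulli part (McDonald, 1979), martingale embeddings in the tradition of Skorokhod (see Eldan et al., 2020), and pivotal sampling (Deville and Tillé, 1998). The role of the third moment in App. A.4 is familiar from Gaussian approximation (Rio, 2011).

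## A Appendices

### A.1 Proof of Theorem 3.1 (long-run variance of repelling walks)

Call the number of walkers crossing an arc at a given step its *load*, and call the sum of squared loads the *energy*. A node $x$ holding $kd_x+j$ walkers, with $0\le j<d_x$, sends $k$ along every outgoing arc and one more along a uniformly random set of $j$ arcs. If its incoming loads differ by at most one, its outgoing loads are therefore a uniformly random rearrangement of them. Otherwise their sum of squares is strictly smaller.

So the energy never increases. While it is constant, we may view the loads as carried by independent uniform bijections from incoming to outgoing arcs, one at each node.

**The loads even out.** Follow two distinct arcs under these bijections. Since $\mathcal G$ is connected and non-bipartite, their heads are joined by a walk of even length at most $2N$. While the heads are distinct, the two arcs move independently. By following this walk from opposite ends, they reach a common head within $N$ steps with probability at least $N^{-2N}$.

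If two loads differ by at least two, the energy therefore drops within $N+1$ steps with at least this probability. The energy is a nonnegative integer. Almost surely, from some time on, $r$ *heavy* arcs have load $\lfloor m/M\rfloor+1$ and the rest have load $\lfloor m/M\rfloor$.

**Pairs equidistribute.** The bijections permute $\mathcal A$, so they induce a doubly stochastic chain on ordered pairs of distinct arcs. All its communicating classes are closed. By the above, each class contains a pair with a common head $x$, where $d_x\ge2$. It then contains all pairs of distinct arcs leaving $x$. Call this class $\mathcal C_x$.

Let $x,y$ be adjacent nodes of degree at least two. Choose neighbours $x'\ne y$ of $x$ and $y'\ne x$ of $y$. The moves
$$(xx',\,xy)\to(x'x,\,yy')\to(xy,\,y'y)$$
have positive probability, because the two heads are distinct before each move. Hence $\mathcal C_x=\mathcal C_y$. The nodes of degree at least two induce a connected subgraph, so the pair chain is irreducible. Its time-averaged law converges to the uniform law.

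**The variance.** Let $\xi=f^\circ$. Since $\sum_e\xi(e)=0$, eventually $n_t(\xi)$ is the sum of $\xi$ over the heavy arcs. For a uniform pair of distinct arcs, $\mathbb E\,\xi(e)\xi(e')=-\sigma^2(f)/(M-1)$. By Eq. 2 and bounded convergence,
$$\frac1T\,\mathbb E\,S_T(\xi)^2\to\Big(r-\frac{r(r-1)}{M-1}\Big)\sigma^2(f)=\frac{r(M-r)}{M-1}\,\sigma^2(f).$$
By Eq. 1, $S_T(f)-mT\bar f$ differs from $S_T(\xi)$ by a bounded amount. ∎

### A.2 Proof of Theorem 3.2 (lower bound for causal ensembles)

Fix $F\subset\mathcal A$ with $\alpha=|F|/M\in(0,1)$, and let $\theta$ be the fractional part of $m\alpha$. Define
$$\phi_0=\mathbb 1_F-\alpha,\qquad\phi_{j+1}(e)=\tilde\phi_j(e^+),\qquad\xi_j(e)=\phi_j(e)-\tilde\phi_j(e^-).$$
Then $\xi_j\in\mathcal H$. Also $\|\phi_j\|_\infty$ decays geometrically, because $\phi_{j+1}(e)=(P^j\tilde\phi_0)(e^+)$ and $\pi(\tilde\phi_0)=0$.

For $t\ge2$ we have $n_t(\phi_j)=n_t(\xi_j)+n_{t-1}(\phi_{j+1})$. By causality the two terms are orthogonal. Iterating gives
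$$\mathbb E\,n_t(\phi_0)^2=\sum_{j=0}^{t-2}\mathbb E\,n_{t-j}(\xi_j)^2+\mathbb E\,n_1(\phi_{t-1})^2. \tag{4}$$
Applying Eq. 4 to one stationary walker and letting $t\to\infty$ shows that $\sum_j\sigma^2(\xi_j)=\alpha(1-\alpha)$.

For the ensemble, the left side of Eq. 4 is the variance of an integer with mean $m\alpha$. It is therefore at least $\theta(1-\theta)$. Sum over $t\le T$ and use Eq. 2:
$$T\theta(1-\theta)\le\sum_j\mathbb E\,S_T(\xi_j)^2+C_{\mathcal G}m^2\le mT\alpha(1-\alpha)\sup_{j:\,\xi_j\ne0}\rho_T(\xi_j)+C_{\mathcal G}m^2. \tag{5}$$
Taking $F$ to be one arc gives $\alpha=1/M$ and $\theta=r/M$, which proves the first claim after enlarging $C_{\mathcal G}$.

For the second claim, let $F$ be the set of arcs entering a node of least degree, so that $\alpha\le1/N$. For $m\le N$,
$$\frac{\theta(1-\theta)}{m\alpha(1-\alpha)}=\frac{1-m\alpha}{1-\alpha}\ge\frac{N-m}{N-1}.$$
Now each $\phi_j$ has the form $\psi(e^+)$ with $\pi(\psi)=0$. The node function $f_j(e)=(\psi-P\psi)(e^+)$ satisfies Eq. 1 with $f_j^\circ=\xi_j$ and $h=P\psi$. The absolute spectral gap gives
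$$\sigma^2(\xi_j)=\pi(\psi^2)-\pi((P\psi)^2)\ge\|\psi\|_\infty^2/C_{\mathcal G}.$$
Hence $\sqrt{\rho_T(f_j)}\ge\sqrt{\rho_T(\xi_j)}-C_{\mathcal G}T^{-1/2}$ uniformly in $j$, and Eq. 5 completes the proof. ∎

### A.3 Proof of Theorem 4.3 (exact pooled counts)

Replacing $B$ by $mB$, we may assume $m\le B$. There are at most $B$ states and at most $B$ transitions. The block length is $L=\lceil B^{C_0}\rceil$, where $C_0$ is a sufficiently large absolute constant.

Until the final paragraph, $C$ denotes absolute constants that do not depend on $C_0$. We write $x\lesssim y$, or $x=O_B(y)$, for $|x|\le B^Cy$. Vector norms are Euclidean.

#### Step 1: the lattice of counts

For $n\in\mathbb R^{\mathcal A}$, let $\partial n(x)$ be the inflow to $x$ minus the outflow from $x$. Put
$$\Lambda=\Big\{n\in\mathbb Z^{\mathcal A}:\ \partial n=0,\ \sum_en_e=0\Big\}.$$
By Eq. 3, any two states are joined by paths of every length at least $\ell_0=\lceil2B\log B\rceil$. Fix a state $o$, and let $\gamma_x$ be the count of a path of length $\ell_0$ from $o$ to $x$. Let $w$ be the count of a closed path of length $\ell_0+1$, minus $\gamma_o$. With $\delta_e$ the unit vector at $e$, define
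$$z_e=\delta_e+\gamma_{e^-}-\gamma_{e^+}-w.$$
Then $z_e\in\Lambda$ and $|z_e|\lesssim1$. Whenever $\partial n=0$ we have $\sum_en_ez_e=n-(\sum_en_e)w$. In particular,
$$\sum_ey_ez_e=y\qquad\text{for all }y\in\Lambda. \tag{6}$$
Put $b_{uv}=\sum_e\lfloor Lq_e\rfloor z_e+Lw+\gamma_v-\gamma_u$. Since $\partial q=0$, we have $|b_{uv}-Lq|\lesssim1$. Every path of length $L$ from $u$ to $v$ has its count in $b_{uv}+\Lambda$. Let $\mu_{uv}$ be the law of this count minus $b_{uv}$, conditional on $X_0=u$ and $X_L=v$.

#### Step 2: extracting coins from a block

A *coin* takes the values $\pm\frac12$, with $+\frac12$ called heads. Let $k=2\lceil L^{4/5}\rceil$ and
$$K=\sum_{e\in\mathcal A}\Big(\sum_{i=1}^k\varepsilon_{e,i}\Big)z_e,$$
where the $\varepsilon_{e,i}$ are independent fair coins. Since $k$ is even, $K\in\Lambda$.

**Lemma A.1.**

(i) For every $\ell\ge L$, the expected count given $X_0=u$ and $X_\ell=v$ is $\ell q+O_B(1)$.

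(ii) There are a symmetric probability measure $\nu_0$ and a symmetric nonnegative measure $\nu_1$ on $\Lambda$, both independent of $u,v$, such that
$$\mu_{uv}=\tfrac12\,\nu_0*\operatorname{law}(K)+\nu_1+\eta_{uv},\qquad\eta_{uv}\ge0,\qquad\sum_y\eta_{uv}(y)|y|^2\lesssim L^{7/9}.$$

*Proof.* (i) The conditional probability that step $t$ is $e$ equals
$$q_e\cdot\frac{P^{t-1}(u,e^-)}{\pi_{e^-}}\cdot\frac{P^{\ell-t}(e^+,v)}{\pi_v}\cdot\frac{\pi_v}{P^\ell(u,v)}.$$
By Eq. 3 this is $q_e+O_B(e^{-t/B}+e^{-(\ell-t)/B})$. Sum over $t$.

(ii) Take $y\in\Lambda$ with $|y|\le L^{9/10}$, and set $n=b_{uv}+y$ and $n_x=\sum_{e^-=x}n_e$. Every $n_e$ is positive and equals $Lq_e\big(1+O_B((1+|y|)/L)\big)$. Whittle's formula states that
$$\Pr(\text{count}=n\mid X_0=u)=\Theta_v(n)\prod_xn_x!\prod_e\frac{P_e^{n_e}}{n_e!},\qquad\Theta_v(n)=\sum_{\mathcal T}\prod_{e\in\mathcal T}\frac{n_e}{n_{e^-}},$$
where $\mathcal T$ ranges over spanning trees directed towards $v$. (An ordering of the exits from each state gives a path using all of them exactly when the last exits from the states other than $v$ form such a tree.)

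By the Markov chain tree theorem, $\Theta_v(Lq)/\pi_v$ does not depend on $v$. Divide by $P^L(u,v)=\pi_v(1+O(1/L))$ and apply Stirling's formula to get
$$\log\mu_{uv}(y)=c_L-H(Lq+y)+O_B\Big(\frac{1+|y|}L\Big),\qquad H(n)=\sum_en_e\log\frac{n_e}{n_{e^-}P_e}, \tag{7}$$
where $c_L$ does not depend on $u,v,y$. Here we used the following facts to replace $H(n)$ by $H(Lq+y)$. The function $H$ is nonnegative and vanishes at $Lq$, so its gradient vanishes there. In the range considered, its second derivatives are $O_B(1/L)$, so $|\nabla H(Lq+y)|\lesssim|y|/L$. Its third derivatives are $O_B(1/L^2)$.

Set $R=L^{5/9}$ and define the symmetric measure
$$\nu(y)=\min_{u,v}\min\{\mu_{uv}(y),\mu_{uv}(-y)\},\qquad\eta_{uv}=\mu_{uv}-\nu.$$
For $|y|\le R$, Taylor's theorem gives $|H(Lq+y)-H(Lq-y)|\lesssim R^3/L^2=L^{-1/3}$. By Eq. 7, $\eta_{uv}(y)\lesssim L^{-1/3}\mu_{uv}(y)$ on this ball.

To bound the mass outside the ball, use the Poisson equation as in Eq. 1. By Eq. 3, each coordinate of the count minus $Lq$ is a martingale with increments $O_B(1)$, plus a term $O_B(1)$. Conditioning on $X_L=v$ multiplies probabilities by at most $2B$. Azuma's inequality therefore gives $\mu_{uv}(|y|>R)\lesssim\exp(-L^{1/9}/B^C)$. Since $|y|\lesssim L$ on the support,
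$$\sum_y\eta_{uv}(y)|y|^2\lesssim L^{-1/3}R^2=L^{7/9},\qquad\nu(|y|\le R)\ge0.9.$$

Let $\nu_0$ be $\nu$ restricted to the ball and normalised. If $|y|\le R$ and $x$ is a possible value of $K$, then $|y+x|\le R+B^Ck\le L^{9/10}$. Eq. 7 and the gradient bound give
$$\nu(y)\le\nu(y+x)\exp\big(0.1+B^C|x|(R+|x|)/L\big).$$
Consequently, pointwise,
$$\nu_0*\operatorname{law}(K)\le\frac{e^{0.1}}{0.9}\,\mathbb E\exp\big(B^C|K|(R+|K|)/L\big)\cdot\nu.$$
By Hoeffding's inequality, $U=|K|/(B^C\sqrt k)$ satisfies $\Pr(U>s)\le2e^{-s^2}$ for a suitable $C$. The exponent above is $O_B(L^{-2/45}U+L^{-1/5}U^2)$, so the expectation is at most $1.1$ when $C_0$ is large. Hence $\nu_1=\nu-\frac12\nu_0*\operatorname{law}(K)$ is nonnegative, and it is symmetric. ∎

#### Step 3: generating one walk

Assume $T\ge3L^3$. Choose an even $J$ with $L\le T-JL<3L$. Then $J\ge T/(3L)\ge L^2$. Cut time into $J$ blocks of length $L$ and one final block. The *data* of a walker consist of the following items.

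1. The skeleton $X_0,X_L,\dots,X_{JL},X_T$, with its stationary law.
2. The count of the final block, with its conditional law.
3. For each other block, with endpoints $u,v$, a label. It is (rich, $y$) with probability $\frac12\nu_0(y)$ and (plain, $y$) with probability $\nu_1(y)+\eta_{uv}(y)$.

Given the skeleton, the items in 2 and 3 are independent. Independently of its data, the walker has a list of $Jk$ independent fair coins for each $e\in\mathcal A$.

A plain block receives the count $b_{uv}+y$. The $i$th rich block receives $b_{uv}+y+K$, where $K$ uses the $i$th batch of $k$ coins from each list. Finally, draw the path in each block from its conditional law given its endpoints and count. By Lemma A.1(ii), this produces exactly a stationary path.

If walker $a$ has $J_a$ rich blocks, its total count is
$$D^a+\sum_e\Big(\sum_{i\le kJ_a}\varepsilon^a_{e,i}\Big)z_e, \tag{8}$$
where the integer vector $D^a$ is a function of its data. It remains to couple the walkers while preserving, for each one, the joint law of its data and coins.

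#### Step 4: coupling the data

Reveal the data in a fixed sequence of *rounds*, each involving at most two walkers.

(a) For $a=1,\dots,m$, reveal $X_T^a$ and $X_0^{a+1}$. Use a maximal coupling of their conditional laws given their respective walkers' earlier items.

(b) For each walker in turn, reveal its remaining skeleton points in time order, and then its final count. Each item takes one round.

(c) For each $a$ and each $j\le J/2$, reveal the labels of block $j$ of walker $a$ and block $j+J/2$ of walker $a+1$. With probability $\frac12\nu_0(y)$ both are rich, with vectors $y$ and $-y$. With probability $\nu_1(y)$ both are plain, with vectors $y$ and $-y$. Otherwise both are plain, with vectors drawn independently from their normalised measures $\eta$. This is consistent because all the $\eta_{uv}$ have the same mass.

Given everything revealed earlier, each new item has its correct conditional law given its own walker's earlier items. By the chain rule, the same is true of a walker's entire unrevealed data after any round.

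By Eq. 3, the laws in (a) are within $\frac12Be^{-T/B}$ of $\pi$ in total variation. The event $E_1$ that all endpoints match thus has probability at least $1-B^2e^{-T/B}$. Put
$$Y=\sum_aD^a-mTq.$$
Then $\mathbb EY=0$. On $E_1$ we have $Y\in\Lambda$, because $mTq$ is an integer vector.

Let $\Delta$ be the change in the conditional mean of $Y$ during a round.

- For a skeleton point, including an endpoint, $|\Delta|\lesssim1$ by Lemma A.1(i). Indeed, revealing an interior point splits one bridge into two, each of length at least $L$.
- For a final count, $|\Delta|\lesssim L$.
- In (c), $|\Delta|\lesssim L$. The two vectors cancel except in the last case, so Lemma A.1(ii) bounds the conditional second moment of $\Delta$ by $O_B(L^{7/9})$.

The conditional second moments therefore have deterministic bounds whose sum $V_0$ is $O_B(J+L^2+JL^{7/9})$. Since $k\ge L^{4/5}$ and $4/5>7/9$, taking $C_0$ large gives
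$$V_0\le Jk/1000. \tag{9}$$

#### Step 5: cancelling the error with coins

Let $W$ be a Brownian motion in $\mathbb R$, and let $W',W''$ be Brownian motions in $\mathbb R^{\mathcal A}$, all independent. Write $(\mathcal F_s)$ for their joint filtration. Realise the outcome of round $i$ as a function of the earlier outcomes and $W_i-W_{i-1}$. Let $s_*$ be the number of rounds.

By martingale representation, $Y_s=\mathbb E[Y\mid\mathcal F_s]$ satisfies $dY_s=g_s\,dW_s$ for some vector process $g_s$. Put $V_s=\int_0^s|g_t|^2dt$, and let $\Pi_s$ be the orthogonal projection onto $g_s^\perp$.

In each round, choose a walker $c\in\{1,2,3\}$ that is not involved, and call the other two members of this set $c_+$ and $c_-$. Define processes $Z^1,Z^2,Z^3$ in $\mathbb R^{\mathcal A}$, starting at zero, by
$$dZ^c=-g\,dW-|g|\,\Pi\,dW',\qquad dZ^{c_\pm}=\tfrac12|g|\,\Pi\,dW'\pm|g|\,(I-\Pi/4)^{1/2}dW''.$$
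Each has covariation matrix $V_sI$, and
$$Z^1_s+Z^2_s+Z^3_s=-Y_s. \tag{10}$$
Set $Z^a=0$ for $a>3$.

For each $a$ and $e$, let $\tau_0=0$, and let $\tau_i$ be the first time after $\tau_{i-1}$ at which $Z^a_e$ is at distance $\frac12$ from $Z_e^a(\tau_{i-1})$. Set $\tau_i=\infty$ if there is no such time. The *bias* of coin $(a,e,i)$ is
$$\beta^a_{e,i}(s)=Z^a_e(s\wedge\tau_i)-Z^a_e(s\wedge\tau_{i-1})\in[-\tfrac12,\tfrac12].$$

**Lemma A.2.** Suppose that, given $\mathcal F_{s_*}$, the coins of each single walker are independent with means $\beta^a_{e,i}(s_*)$. Then each walker's data and coins have the joint law of Step 3, whatever the dependence between walkers.

*Proof.* Fix $a$, a value $\omega$ of its data, and values $\varepsilon_{e,i}$ of its coins. Put $p_s=\Pr(\text{data of }a=\omega\mid\mathcal F_s)$ and
$$\Phi_s=p_s\prod_e\prod_{i\le Jk}\Big(\tfrac12+2\varepsilon_{e,i}\,\beta^a_{e,i}(s)\Big).$$
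The factors are bounded continuous martingales. We claim that their pairwise covariations vanish.

Biases with the same $e$ move on disjoint time intervals. Biases with different $e$ follow orthogonal coordinates of $Z^a$. The factor $p_s$ is driven by $W$, and by Step 4 it is constant during rounds not involving $a$. During rounds involving $a$, the process $Z^a$ is driven only by $W'$ and $W''$. This proves the claim.

By Itô's formula, $\Phi$ is a bounded martingale. The probability of $(\omega,\varepsilon)$ is therefore $\mathbb E\Phi_{s_*}=\Phi_0=p_0\,2^{-|\mathcal A|Jk}$. ∎

#### Step 6: few coins are biased

Let $A\lesssim L$ bound $|\Delta|$ in every round. Condition on the start of a round, and let $U$ be the increase of $V$ during it. Then $\mathbb EU=\mathbb E|\Delta|^2$. At any time in the round, the expected remaining increase of $V$ is the conditional variance of $\Delta$, so it is at most $A^2$.

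Write $U^j=j!\int_{s_1<\dots<s_j}dV_{s_1}\cdots dV_{s_j}$ and condition successively from the last variable. This gives the energy inequality $\mathbb EU^j\le j!\,A^{2(j-1)}\,\mathbb EU$. With $\lambda=1/(2A^2)$, it follows that $\mathbb Ee^{\lambda U}\le1+2\lambda\,\mathbb EU$. Iterating over the rounds gives $\mathbb Ee^{\lambda V_{s_*}}\le e^{2\lambda V_0}$. By Eq. 9,
$$\Pr(V_{s_*}>Jk/100)\le\exp(-\lambda Jk/125).$$

For $a\le3$, the Dambis–Dubins–Schwarz theorem represents $Z^a_e$ as a standard Brownian motion run on the clock $V$. The times this Brownian motion takes to make successive displacements of $\frac12$ are i.i.d. with mean $\frac14$. By Chernoff's bound, $\lfloor Jk/10\rfloor$ of them sum to at most $Jk/100$ with probability at most $e^{-Jk/C}$.

Let $E_2$ be the event that, in every list, fewer than $\lfloor Jk/10\rfloor$ of the times $\tau_1,\tau_2,\dots$ are finite. We have shown that
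$$\Pr(E_2^c)\le e^{-\lambda Jk/125}+3Be^{-Jk/C}.$$
Each $J_a$ is binomial with parameters $J$ and $\frac12$. So the event $E_3$ that all $J_a$ lie in $[0.45J,\,0.55J]$ has probability at least $1-2Be^{-J/200}$.

#### Step 7: tossing the coins

Outside $E_1\cap E_2\cap E_3$, toss all coins independently with their biases. On this event, treat each $e$ independently as follows.

Call the first $kJ_a$ coins in walker $a$'s list *used*, and toss the others independently. The used coins include all those whose bias has moved. By Eq. 10, their biases sum over all walkers to the integer $-Y_e$. Their number is even, so their head probabilities also have an integer sum.

Call a coin *exceptional* if its head probability is not in $\{0,\frac12,1\}$. Each walker has at most one. While there are two, with head probabilities $\theta$ and $\theta'$, apply a pivotal step: replace $(\theta,\theta')$ by
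$$\big(\min(1,\theta+\theta'),\ \max(0,\theta+\theta'-1)\big)$$
or by its reversal, with probabilities chosen to preserve both expectations. This keeps the sum fixed and removes at least one exceptional coin. It changes at most one coin of any walker, so it preserves the product law of each walker's coins.

A single exceptional coin cannot remain, since the sum of head probabilities is an integer. For the same reason, the number of fair used coins is now even. Each walker owns between $0.35Jk$ and $0.55Jk$ of them. Since $m\ge3$, no walker owns more than half.

List these fair coins by owner, and pair the $i$th coin of the first half with the $i$th coin of the second half. The coins in a pair have different owners. Toss the pairs independently, giving the two coins in each pair opposite values. The remaining used coins are deterministic.

The hypothesis of Lemma A.2 holds, so every walker is an exact stationary path. On $E_1\cap E_2\cap E_3$, the used coins for each $e$ sum to exactly $-Y_e$. By Eqs. 8 and 6, the pooled count is
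$$mTq+Y-\sum_eY_ez_e=mTq.$$

Finally, $L\le B^{C_0+1}$ and $J\ge T/(3L)$. For a large absolute constant $C$, now allowed to depend on $C_0$, the failure probabilities sum to at most $\exp(-T/B^C)$ whenever $T\ge B^C$. For smaller $T$ the claimed bound exceeds one. ∎

### A.4 Proof of Theorem 4.4 (limits of general ensembles)

**Part (i).** For $\xi\in\mathcal H$, let $S=\sum_{t\le T}\xi(e_t)$ along one stationary walk. Expand $S^3$. Terms in which the latest time occurs only once have mean zero, so geometric mixing gives
$$\mathbb ES^3=T\kappa(\xi)+O(1),\qquad\kappa(\xi)=\mathbb E\,\xi(e_1)^3+3\sum_{t\ge2}\mathbb E\big[\xi(e_1)\xi(e_t)^2\big].$$
We first show that $\kappa$ is not identically zero on $\mathcal H$.

*Suppose $\mathcal G$ is not a cycle.* Choose a cycle in $\mathcal G$. Let $\chi\in\mathcal H$ equal $+1$ on its forward arcs, $-1$ on its backward arcs and $0$ elsewhere. This function also sums to zero over the arcs entering each node, so $\chi(e_1)$ has conditional mean zero given $e_2,e_3,\dots$. For any $\xi\in\mathcal H$, therefore,
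$$\frac{d}{ds}\kappa(\chi+s\xi)\Big|_{s=0}=3\sum_{t\ge1}\mathbb E\big[\xi(e_1)\chi(e_t)^2\big]=3\lim_{T\to\infty}\frac1T\operatorname{Cov}\Big(\sum_{t\le T}\xi(e_t),\sum_{t\le T}\chi(e_t)^2\Big).$$
For $\xi=(\chi^2)^\circ$ this equals $3\sigma^2(\chi^2)$. If it were zero, Eq. 1 would force $\chi^2$ to have the same average on every closed walk. But its average is $1$ around the cycle, and $0$ back and forth along any other edge.

*Suppose $\mathcal G$ is a cycle.* Then $N$ is odd. Put $\xi(x,x\pm1)=\pm a_x$, with $a_x^2$ positive and nonconstant. Then
$$\kappa(\xi)=\frac3{2N}\sum_xa_x\big(h(x+1)-h(x-1)\big),\qquad h=\sum_{j\ge0}P^j\big(a^2-\pi(a^2)\big).$$
Since $h$ is nonconstant and $N$ is odd, these differences are not all zero. They do not depend on the signs of the $a_x$, so we can choose the signs to make $\kappa(\xi)>0$.

Now take $f=\xi$ with $\kappa(\xi)\ne0$, and let $S,S'$ be the sums along two arbitrarily coupled walks. Azuma's inequality gives $\mathbb ES^4=O(T^2)$ and $\mathbb ES^6=O(T^3)$. For large $T$, Cauchy–Schwarz yields
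$$|\kappa(\xi)|\,T\le\big|\mathbb E(S^3+S'^3)\big|=\big|\mathbb E\big[(S+S')(S^2-SS'+S'^2)\big]\big|\le O(T)\sqrt{\mathbb E(S+S')^2}.$$
Since $\hat f=(S+S')/(2T)$ and $\bar f=0$, this gives $\operatorname{Var}(\hat f)\ge c/T^2$.

Balanced walks have $S^3+S'^3=0$. Hence also $|\kappa(\xi)|\,T\le O(T^{3/2})\sqrt{\Pr(\text{unbalanced})}$, which gives the second claim.

**Part (ii).** We may assume that $j=mT/M$ is an integer. Since $m<M/2$, we have $2j+1\le T$. Fix an arc $e$. With probability at least $M^{-1}d_{\max}^{-2j}$, the first walker starts along $e$ and then moves back and forth along the same edge for $2j$ more steps. It then crosses $e$ at least $j+1$ times, so the walks are unbalanced whatever the other walkers do. ∎
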